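# Private Barter via Unbiased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of privacy in barter exchange. In this problem, $n$ agents each bring one good of one of $k$ types, and the goods must be redistributed so that nobody is worse off. Kannan, Morgenstern, Rogers, and Roth introduced marginal differential privacy for this task. They showed that the fraction of agents who could still gain from a Pareto improvement can be made $\tilde O(k^{9/2}/(\varepsilon n))$, and they proved a lower bound linear in $k$. We improve both bounds and show that the answer is $\tilde\Theta(k^2/(\varepsilon n))$. In particular, the threshold for asymptotically Pareto optimal private exchange lies at about $\sqrt n$ types of goods.

Our mechanism builds on an idea from private sampling: drawing from an unbiased estimate introduces no error. We clear the market against a noisy supply. The result is infeasible, but its expectation is exactly feasible and can be implemented as a lottery.

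## 1 Introduction

Some markets run without money. In a kidney exchange, a patient arrives with a willing donor and hopes to leave with a better matched one. The inputs to such a market are medical records, and what one participant receives depends on the records of the others. The usual way to hide such a dependence is to add noise. Barter leaves no room for it, because every good must be handed out and nobody may leave with something worse than what they brought.

To state the problem, fix $n$ agents and a set $[k]$ of types of goods. The record of agent $j$ is $x_j=(g_j,u_j)$. Here $g_j\in[k]$ is her *endowment*, and $u_j:[k]\to[k]$ ranks the types, with larger values preferred. Our upper bound allows ties, and our lower bound does not need them. A *market* is a vector $\mathbf x=(x_1,\dots,x_n)$.

For $c\in[k]^n$, let $h(c)\in\mathbb Z^k$ count the occurrences of each type in $c$. An *allocation* is a vector $\pi\in[k]^n$ with $h(\pi)=h(g)$. It is *individually rational* (IR) if $u_j(\pi_j)\ge u_j(g_j)$ for all $j$. A mechanism is IR if it always outputs an IR allocation.

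**Definition 1.1 (Approximate Pareto optimality [12]).** The *Pareto gap* of an allocation $\pi$ is the maximum of $|\{j:u_j(\pi'_j)>u_j(\pi_j)\}|$ over all allocations $\pi'$ with $u_j(\pi'_j)\ge u_j(\pi_j)$ for every $j$. A mechanism is *$(\alpha,\beta)$-Pareto optimal* if, on every market, its output has Pareto gap at most $\alpha n$ with probability at least $1-\beta$.

Without privacy, there is always an IR allocation with gap zero. For strict preferences, the top trading cycles algorithm finds one [17].

**Differential privacy.** Two markets are *$i$-neighbors* if they differ only in record $i$. Kannan, Morgenstern, Rogers, and Roth [12] showed that an IR mechanism cannot have $\alpha\to0$ if the combined view of all agents other than $i$ must hide record $i$. They therefore asked that the view of each single agent hide it.

**Definition 1.2 (Marginal differential privacy [12]).** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-marginally private* if for all $i\ne j$, all $i$-neighbors $\mathbf x,\mathbf x'$, and all $S\subseteq[k]$,
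$$\Pr[\mathcal M(\mathbf x)_j\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')_j\in S]+\delta .$$

Under this definition, they achieved $\alpha=\tilde O(k^{9/2}/(\varepsilon n))$ and proved that $\alpha=\Omega(k/n)$ is necessary for constant $\varepsilon$. To our knowledge, neither bound has been improved. The number of types that a private exchange can support was thus known only to lie between roughly $n^{2/9}$ and $n$.

### 1.1 Our Results

We close this gap up to logarithmic factors. Table 1 summarizes the bounds.

| | Upper bound on $\alpha$ | Lower bound on $\alpha$ |
|---|---|---|
| Kannan et al. [12] | $\tilde O\big(k^{9/2}/(\varepsilon n)\big)$ | $\Omega(k/n)$ |
| This work | $\tilde O\big(k^2/(\varepsilon n)\big)$, Theorem 1.3 | $\Omega\big(k^2/(\varepsilon n)\big)$, Theorem 1.4 |

*Table 1: Accuracy of IR, marginally private exchange, for $\varepsilon\le1$ and $1/\mathrm{poly}(n)\le\delta\le\varepsilon/16$. All bounds are capped at a constant.*

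**Theorem 1.3.** For all $n,k\ge2$, $\varepsilon\in(0,1]$, and $\beta,\delta\in(0,1)$, there is an IR, $(\varepsilon,\delta)$-marginally private mechanism that is $(\alpha,\beta)$-Pareto optimal for
$$\alpha=O\left(\frac{k^2}{\varepsilon n}\cdot\log^2k\cdot\log^2\frac{nk}{\beta\delta}\right).$$
With the same probability, the number of agents who strictly improve on their endowments is within $\alpha n$ of its maximum over all IR allocations.

**Theorem 1.4.** For all $n,k\ge2$, $\varepsilon\in(0,1]$, and $\delta\in[0,\frac1{16}]$, if an IR, $(\varepsilon,\delta)$-marginally private mechanism is $(\alpha,\frac12)$-Pareto optimal, then
$$\alpha=\Omega\left(\min\left\{1,\ \frac{k^2}{\varepsilon n}\ln\Big(1+\frac\varepsilon\delta\Big)\right\}\right).$$
The same bound holds for the second guarantee of Theorem 1.3.

**Implications.** Let $\varepsilon$ be constant and $\delta=1/\mathrm{poly}(n)$. Asymptotic Pareto optimality is then achievable when $k=o(\sqrt n/\log^2n)$ and impossible when $k=\Omega(\sqrt{n/\log n})$. In the kidney example, the second guarantee says that the mechanism also nearly maximizes the number of transplants, when exchange cycles of any length are allowed. The number of transplants lost to privacy grows only polylogarithmically with $n$.

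**Open questions.** Our upper bound is information-theoretic. It enumerates $(nk)^{O(k)}$ candidates and evaluates a $k$-dimensional integral exactly, whereas the mechanism of [12] runs in polynomial time. We do not know whether our bound can be achieved efficiently. We also leave open the exact logarithmic factors, incentives, and privacy against coalitions of several agents.

### 1.2 An Overview of Our Proofs and Techniques

Our starting point is the work of Raskhodnikova, Sivakumar, Smith, and Swanberg [15] on privately generating one sample from a distribution. They observe that the law of a draw from a random distribution $\hat P$ depends only on $\mathbb E[\hat P]$. Zero-mean noise is therefore free, as long as $\hat P$ remains a valid distribution. Their sampler for product distributions first runs a coarse private phase, which sets the noise scale so that clipping is rarely needed.

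In an exchange, each agent sees one sample, and both the privacy and the feasibility of a lottery depend only on the $n$ marginals. So we may clear the market against the true supply plus zero-mean noise, average over the noise, and sample an allocation with the averaged marginals. Two obstacles remain. The noisy market must always be clearable, and the final lottery, of which we control only the marginals, must be nearly Pareto optimal. The mechanism has three phases.

**Promise phase.** Each agent runs a binary search for the best rank that she can be promised. In each round, private prices give a tentative assignment that misses the supply by $\tilde O(k/\varepsilon)$ goods. To keep the promises exactly feasible, we stop raising them for $\tilde O(k^2/\varepsilon)$ agents, chosen according to edge connectivity in the graph of tentative moves. Later rounds may move these agents to any good that respects their last promise. This matters, because an agent who is simply removed can block a cycle of $k$ others. In the end, every agent has a menu of $O(\log k)$ types, and *every* allocation from the menus has a small Pareto gap.

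**Pooling phase.** We privately split the types into pools in which every Hall condition holds with room to spare. This ensures that the noisy market can be cleared. We show that the splitting breaks no promise.

**Sampling phase.** In each pool, we clear the noisy market by matrix scaling and then average. The maximum principle for graph Laplacians shows that the effect of another agent on agent $j$ is dominated by a small shift of the noise, supported on the menu of $j$. Laplace noise hides this shift.

**The lower bound.** We use the lower bound method of [15], which combines a constraint on the support of the output with group privacy. An agent who wants a rare good is unlikely to get it, because changing a few records would make that outcome impossible. We arrange for $\Omega(k/\varepsilon)$ such agents to each block a cycle of length $\Omega(k)$.

### 1.3 Related Work

The closest work is [12], whose mechanism runs top trading cycles on noisy counts for all pairs of types. Allocation problems have also been studied under the stronger notion of joint differential privacy [13, 9, 10, 11]. Those algorithms leave some supply unused or violate constraints slightly, and barter permits neither. Our first two phases use the billboard method of Hsu et al. [9], in which an agent's state is computed from her own record and a private transcript.

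We borrow several other tools. Sampling edges by connectivity comes from cut sparsification [2, 6]. The pooling phase is a form of expander decomposition; see [1] for a private version for graphs. Its privacy analysis follows the set cover analysis of Gupta et al. [8]. Perturbing the supply amounts to objective perturbation [4] in the dual program, although we never release the solution. Implementing a feasible expected assignment as a lottery is standard in market design [3].

## 2 Definitions

We write $e_a$ for a standard basis vector and $y(A)=\sum_{a\in A}y_a$. Sections 2–4 use the parameters
$$R=\lceil\log_2k\rceil+1,\qquad \ell=\ln\frac{20nk^2}{\beta\delta},\qquad \gamma=e^{-\ell},\qquad \eta=\frac{\varepsilon}{30\ell},$$
$$\tau=\frac{3\ell}\eta,\qquad \rho=\frac{16\ell}\eta,\qquad B=k\rho,\qquad \lambda=64RB.$$
Note that $2\le R\le\min\{k,\ell\}$, that $\eta\le\frac1{30}$, and that $40k^2\gamma\le\min\{\beta,\delta\}$.

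### 2.1 Differential Privacy

An algorithm is *$(\varepsilon,\delta)$-DP* if the inequality of Definition 1.2 holds for its entire output. The parameters add up under adaptive composition. The inequality also extends from probabilities of events to expectations of $[0,1]$-valued functions [5].

**Lemma 2.1 (Exponential mechanism [14]).** Fix a set of at most $e^{k\ell}$ candidates, each with a nonnegative cost that changes by at most 4 between neighboring markets. Choosing a candidate with probability proportional to $\exp(-\eta\cdot\mathrm{cost}/8)$ is $(\eta,0)$-DP. If some candidate has cost 0, then the chosen cost exceeds $B$ with probability at most $e^{k\ell-\eta B/8}\le\gamma$.

We call this operation *selecting* a candidate.

### 2.2 Graphs and Lotteries

In an undirected multigraph, the *connectivity* $\kappa(a,b)$ is the minimum size of a cut separating $a$ from $b$.

**Lemma 2.2.** Consider a loopless multigraph on $[k]$ with at most $n$ edges.

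1. (Gomory and Hu [7].) There is a tree on $[k]$ with weights in $\{0,\dots,n\}$ such that each $\kappa(a,b)$ is the minimum weight on the path from $a$ to $b$. Hence the table $\kappa$ belongs to a fixed set $\mathcal K$ of size at most $(k(n+1))^k\le e^{k\ell}$.
2. (Benczúr and Karger [2]; see also [6].) The sum of $1/\kappa(a,b)$ over all edges $\{a,b\}$, with multiplicity, is at most $k-1$.

A *menu* is a nonempty set of types. The next lemma combines Hall's theorem with the integrality of the transportation polytope [16].

**Lemma 2.3.** Fix menus $O_1,\dots,O_n$. An allocation with $\pi_j\in O_j$ for all $j$ exists if and only if $|\{j:O_j\subseteq A\}|\le|\{j:g_j\in A\}|$ for all $A\subseteq[k]$. Moreover, if distributions $Q_j$ on $O_j$ satisfy $\sum_jQ_j=h(g)$, then there is a random allocation $\pi$ with $\pi_j\sim Q_j$ for all $j$.

## 3 Properties of Lotteries

This section shows how to allocate privately and exactly from small menus, provided that the Hall conditions hold with room to spare.

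Fix menus $O_1,\dots,O_n$. A *pool* is a set $C\subseteq[k]$, and its *members* are the agents with $g_j\in C$. The *restricted menu* $O_j^C$ of a member is $O_j\cap C$ if this set is nonempty, and $\{g_j\}$ otherwise.

**Definition 3.1 (Slack).** For $A\subseteq C$, let
$$s_C(A)=|\{j:g_j\in A\}|-|\{j:g_j\in C,\ O_j^C\subseteq A\}|,\qquad \mu_C(A)=\min\{|A|,|C\setminus A|\}.$$
The pool $C$ is *$r$-robust* if $s_C(A)\ge r\mu_C(A)$ for all $A\subseteq C$. We write $s$ for $s_{[k]}$.

### 3.1 Supplies to Fractional Allocations

We need a standard fact about matrix scaling, in a form that lets agents have fractional masses.

**Lemma 3.2.** Let $|C|\ge2$. Consider finitely many menus $O_l\subseteq C$ with masses $m_l\ge0$, and a vector $y\in\mathbb R^C$ with $y(C)=\sum_lm_l$ and
$$y(A)>\sum_{l:\,O_l\subseteq A}m_l\qquad\text{for all }\emptyset\ne A\subsetneq C.\tag{1}$$
For $\theta\in\mathbb R^C$, let $Q_l$ be the distribution on $O_l$ with $Q_l(a)\propto e^{\theta_a}$. Then $\sum_lm_lQ_l=y$ has a unique solution with $\theta(C)=0$, and this solution depends smoothly on $(m,y)$. The Jacobian $L$ of $\theta\mapsto\sum_lm_lQ_l$ is the Laplacian of a connected weighted graph on $C$.

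*Proof.* The solutions are the critical points of the convex function
$$f(\theta)=\sum_lm_l\ln\sum_{a\in O_l}e^{\theta_a}-\langle y,\theta\rangle,$$
which is invariant under adding a constant to $\theta$. With $A_t=\{a:\theta_a\le t\}$,
$$f(\theta)\ge\sum_lm_l\max_{a\in O_l}\theta_a-\langle y,\theta\rangle=\int_{\min\theta}^{\max\theta}\Big(y(A_t)-\sum_{l:\,O_l\subseteq A_t}m_l\Big)dt.$$
By (1), this tends to infinity with $\max\theta-\min\theta$, so $f$ has a minimizer.

The Hessian of $f$ is $L=\sum_lm_l(\mathrm{diag}(Q_l)-Q_lQ_l^{\top})$, which is the Laplacian with edge weights $\sum_lm_lQ_l(a)Q_l(b)$. Adding (1) for $A$ and for $C\setminus A$ shows that some menu of positive mass meets both sets. So the graph is connected, and $L$ is positive definite on vectors of sum zero. Uniqueness follows, and the implicit function theorem gives smoothness. ∎

### 3.2 Noisy Supplies to Exact Lotteries

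Let $C$ be a $\frac\rho2$-robust pool with $|C|\ge2$. Draw independent variables $Z_a$, for $a\in C$, with density proportional to $e^{-\eta|z|}$ on $[-\tau,\tau]$. Set
$$Y_a=Z_a-\frac{Z(C)}{|C|},\qquad y=\sum_{j:\,g_j\in C}e_{g_j}+Y.$$
We have $Y(C)=0$ and $|Y_a|\le2\tau$, so $|Y(A)|\le2\tau\mu_C(A)$. For $\emptyset\ne A\subsetneq C$, it follows that
$$s_C(A)+Y(A)\ge\rho/2-2\tau=2\ell/\eta>2R.\tag{2}$$
Thus Lemma 3.2 applies to $y$ and the restricted menus of the members, each with mass 1. Let $Q_j(\cdot\,;Z)$ be the resulting distributions, and define
$$\bar Q_j=\mathbb E_Z[Q_j(\cdot\,;Z)].$$
If $|C|=1$, let $\bar Q_j=e_{g_j}$. Because $\mathbb E[Y]=0$, the averages clear the true supply exactly:
$$\sum_{j:\,g_j\in C}\bar Q_j=\sum_{j:\,g_j\in C}e_{g_j}.\tag{3}$$

**Lemma 3.3.** Consider two lists of endowments and menus that differ only for agent $i$, and a pool $C$ that is $\frac\rho2$-robust for both. Let $j\ne i$ be a member of $C$ with $|O_j|\le R+1$, and let $\bar Q_j,\bar Q'_j$ be her two distributions. Then for all $S\subseteq[k]$,
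$$\bar Q_j(S)\le e^{4R\eta}\,\bar Q'_j(S)+k^2\gamma.$$

*Proof.* We may assume $|C|\ge2$. Fix $a\in O_j^C$ and let $v=\sum_{b\in O_j^C}(e_a-e_b)$. Then $v(C)=0$, $\|v\|_1\le2R$, and $|v(A)|\le R$ for all $A$. We claim that whenever $\|Z\|_\infty\le\tau-2R$,
$$Q_j(a;Z)\le Q'_j(a;Z+2v).\tag{4}$$

To prove this, we interpolate between the two lists. At time $t\in[0,1]$, the first version of agent $i$ has mass $1-t$ and the second has mass $t$. A version that is not a member of $C$ is omitted. All other members have mass 1, and the supply is
$$y(t)=\sum_lm_l(t)e_{g_l}+Y+2tv.$$
Condition (1) holds for all $t$, because (2) holds for both lists and $|2tv(A)|\le2R$. At $t=0$ and $t=1$, the value of $Q_j(a)$ is the left and the right side of (4), respectively. Differentiating $\sum_lm_lQ_l=y(t)$ gives
$$L\dot\theta=2v+\sum_l\dot m_l\,(e_{g_l}-Q_l).$$
At most two terms of the last sum are nonzero, and each is a difference of two distributions.

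Fix $b\in O_j^C\setminus\{a\}$, and let $\phi$ solve $L\phi=e_a-e_b$. By the maximum principle (Claim A.2), all entries of $\phi$ lie in $[\phi_b,\phi_a]$. Therefore $\langle\phi,v\rangle\ge\phi_a-\phi_b$, while $|\langle\phi,e_{g_l}-Q_l\rangle|\le\phi_a-\phi_b$. As $L$ is symmetric,
$$\dot\theta_a-\dot\theta_b=\langle\phi,L\dot\theta\rangle\ge2(\phi_a-\phi_b)-2(\phi_a-\phi_b)=0.$$
So $Q_j(a)=1/\sum_{b\in O_j^C}e^{\theta_b-\theta_a}$ is nondecreasing in $t$, which proves (4).

The event $\|Z\|_\infty>\tau-2R$ has probability at most $ke^{-\eta(\tau-2R)}\le k\gamma$. Outside this event, $Z+2v$ lies in $[-\tau,\tau]^C$, and the density at $Z$ is at most $e^{\eta\|2v\|_1}\le e^{4R\eta}$ times the density at $Z+2v$. Integrating (4) gives $\bar Q_j(a)\le e^{4R\eta}\bar Q'_j(a)+k\gamma$. Summing over $a\in S\cap O_j^C$ completes the proof. ∎

## 4 The Upper Bound

In this section, we describe the three phases and prove Theorem 1.3.

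### 4.1 The Promise Phase

We first construct a small family of price vectors. Suppose each agent has a nonempty domain $D_j\subseteq[k]$ and weights $w_j:[k]\to\{0,1\}$. For $c\in[k]^n$, write $w(c)=\sum_jw_j(c_j)$. To break ties, let $\xi_{ja}=2^{-(jk+a)}$. These are distinct powers of 2 with sum less than 1.

The hyperplanes $p_a-p_b=z+\xi_{ja}-\xi_{jb}$, for $a<b$, $j\in[n]$, and $z\in\{-1,0,1\}$, cut $\mathbb R^k$ into at most $(3nk^2)^k\le e^{k\ell}$ open regions. Let $\mathcal P$ contain one point from each region. This set does not depend on the market. For $p\in\mathcal P$, let $c_j(p)$ be the maximizer of $w_j(a)+\xi_{ja}-p_a$ over $a\in D_j$. It is unique, and it is the same throughout the region of $p$.

**Lemma 4.1.** Let $\pi$ be an allocation with $\pi_j\in D_j$ for all $j$. Then:

1. Some $p\in\mathcal P$ has $h(c(p))=h(g)$.
2. Every $p\in\mathcal P$ satisfies $w(\pi)\le w(c(p))+k\|h(c(p))-h(g)\|_1$.

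*Proof.* Consider the transportation program that maximizes the total weight $w+\xi$ over fractional allocations within the domains. It is feasible, its vertices are integral, and distinct vertices have distinct values. So its optimum is unique. By strict complementarity [16], there are dual prices at which every agent strictly prefers her optimal type to the rest of her domain. This is an open condition, so it holds in some region. Item 1 follows.

For Item 2, let $c=c(p)$ and draw an arc from $c_j$ to $\pi_j$ whenever they differ. These arcs decompose into cycles and at most $\|h(c)-h(g)\|_1$ simple paths. Prices cancel around a cycle, so moving its agents does not increase $w+\xi$. Since $w$ is integral and the $\xi_{ja}$ sum to less than 1, it does not increase $w$ either. Each path has fewer than $k$ arcs, and each arc increases $w$ by at most 1. ∎

In the algorithm below, $\mathrm{lo}_j$ is the rank promised to agent $j$. She is *firm* while her binary search continues, and *flexible* once it has been stopped.

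**Algorithm 1 (Promise phase).** Set $c^0=g$. Make each agent firm, with menu $O_j=\{g_j\}$, *anchor* $o_j=g_j$, $\mathrm{lo}_j=u_j(g_j)$, and $\mathrm{hi}_j=k+1$. Draw independent uniform variables $U_{jr}\in[0,1]$. For $r=1,\dots,R$:

1. Set $D_j=\{a:u_j(a)\ge\mathrm{lo}_j\}$ for all $j$. The target of a firm agent is $t_j=\mathrm{lo}_j+1$ if $r=1$, and $t_j=\lfloor(\mathrm{lo}_j+\mathrm{hi}_j)/2\rfloor$ otherwise. Her weights are $w_j(a)=\mathbb 1[u_j(a)\ge t_j]$. Flexible agents have $w_j=0$.
2. Select $p\in\mathcal P$ with cost $\|h(c(p))-h(g)\|_1$, and set $c^r=c(p)$.
3. Call $j$ a *mover* if $c_j^{r-1}\ne c_j^r$. Let $G_r$ have one edge $\{c_j^{r-1},c_j^r\}$ per mover, and let $\kappa$ be its connectivity table. Select $\hat\kappa\in\mathcal K$ with cost $\max_{a\ne b}|\hat\kappa(a,b)-\kappa(a,b)|$.
4. *Mark* each mover with $U_{jr}\cdot\hat\kappa(c_j^{r-1},c_j^r)\le\lambda$. Let $X_r$ be the set of marked movers. They are flexible from now on.
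5. For each flexible agent, add $c_j^r$ to $O_j$.
6. For each firm agent, set $O_j=\{c_j^r\}$ and $o_j=c_j^r$. If $w_j(c_j^r)=1$, set $\mathrm{lo}_j=t_j$. Otherwise, set $\mathrm{hi}_j=t_j$.

The following facts hold on every run. Promises never decrease. After round $r$, the menu $O_j$ contains $o_j$ and $c_j^r$, and every type in it has rank at least $\mathrm{lo}_j$. The set $\{g_j\}\cup O_j$ is contained in $\{c_j^0,\dots,c_j^R\}$, so it has at most $R+1$ elements. Finally, an agent who is firm at the end has $\mathrm{hi}_j=\mathrm{lo}_j+1$.

#### 4.1.1 Analysis of Good Events

A mover *enters* a set $A$ in round $r$ if $c_j^{r-1}\notin A$ and $c_j^r\in A$. Round $r$ is *good* if:

- **(G1)** Both selected candidates have cost at most $B$.
- **(G2)** $|X_r|\le4\lambda k$.
- **(G3)** Every set $A$ crossed by at least $\lambda/2$ edges of $G_r$ is entered by at least $\lambda/16$ agents of $X_r$.

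Call a set $A$ *clean* if, for every agent $j$, it contains both or neither of $g_j$ and $o_j$. For a clean set, $O_j\subseteq A$ implies $g_j\in A$, so $s(A)\ge0$. The next lemma shows that all other sets have large slack.

**Lemma 4.2.** If rounds $1,\dots,r$ are good, then after round $r$, every set $A$ that is not clean has $s(A)\ge3RB$.

*Proof.* An anchor changes only when its agent moves and stays firm. So in some round, such an agent crossed $A$ in one direction or the other. Let $r'\le r$ be the last such round.

That agent was not marked, so her edge has $\hat\kappa>\lambda$, and hence $\kappa\ge\lambda-B\ge\lambda/2$. At least $\lambda/2$ edges of $G_{r'}$ therefore cross $A$. By (G3), at least $\lambda/16$ marked agents enter $A$ in round $r'$. Their menus keep a type outside $A$. Every agent with $O_j\subseteq A$ has $c_j^{r'}\in A$, so after round $r'$,
$$|\{j:O_j\subseteq A\}|\le h(c^{r'})(A)-\lambda/16\le h(g)(A)+B-4RB.$$
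Thus $s(A)\ge3RB$ at that time. In rounds $r'+1,\dots,r$, no agent who stays firm crosses $A$, and the other menus only grow. So $s(A)$ does not decrease. ∎

**Lemma 4.3.** All rounds are good with probability at least $1-4R\gamma$.

*Proof.* Suppose the rounds before $r$ are good. By Lemma 4.2, all slacks are nonnegative. By Lemma 2.3, some allocation lies within the menus, and hence within the domains $D_j$. Lemmas 4.1 and 2.2 then give a candidate of cost 0 for each selection. So (G1) fails with probability at most $2\gamma$.

Condition on selections that satisfy (G1). Movers are marked independently, each with probability $\lambda/\max\{\lambda,\hat\kappa\}$. Since $\kappa\le\hat\kappa+B\le2\max\{\lambda,\hat\kappa\}$, this is at most $2\lambda/\kappa$. Lemma 2.2 gives $\mathbb E|X_r|\le2\lambda k$. By Claim A.1, (G2) fails with probability at most $e^{-2\lambda k/3}\le\gamma$.

Now let $A$ be crossed by $N\ge\lambda/2$ edges. Both $h(c^{r-1})$ and $h(c^r)$ are within $\ell_1$ distance $B$ of $h(g)$. So the numbers of movers entering and leaving $A$ differ by at most $2B$, and at least $N/4$ enter. Their edges have $\hat\kappa\le N+B\le2N$, so each is marked with probability at least $\lambda/(2N)$. The expected number of marked entrants is thus at least $\lambda/8$. By Claim A.1 and a union bound, (G3) fails with probability at most $2^ke^{-\lambda/64}\le\gamma$. ∎

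### 4.2 The Pooling Phase

The menus and anchors are now fixed.

**Algorithm 2 (Pooling phase).** Start with the single unfinished pool $[k]$. While an unfinished pool remains, let $C$ be the one with the smallest least element, and do the following.

1. Give weight 1 to the outcome *stop*. Give weight $\exp\big(\eta(2\rho\,\mu_C(A)-s_C(A))\big)$ to each set $\emptyset\ne A\subsetneq C$.
2. Draw an outcome with probability proportional to its weight.
3. On *stop*, declare $C$ finished. On $A$, replace $C$ by the unfinished pools $A$ and $C\setminus A$.

The algorithm makes fewer than $2k$ draws. Its privacy loss is much smaller than composition would suggest, because few of the chosen outcomes involve any one agent.

**Lemma 4.4.** Consider two inputs that differ only in the endowment and menu of agent $i$, with $|\{g_i\}\cup O_i|\le R+1$ in both. The sequence of outcomes satisfies the $(24\eta\ell,\gamma)$-DP inequality for these inputs.

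*Proof.* Call an outcome $A$ *sensitive* if, in at least one of the inputs, $g_i\in C$ and $A$ separates two elements of $(\{g_i\}\cup O_i)\cap C$. If $A$ is not sensitive, agent $i$ contributes 0 to $s_C(A)$ in both inputs. If it is, the two values of $s_C(A)$ differ by at most 2. Each sensitive outcome that is drawn shrinks the part of $\{g_i\}\cup O_i$ lying in the pool of $g_i$, for one of the inputs. So the number $H$ of sensitive outcomes drawn is at most $2R$.

Let $q_t$ be the probability, under the first input and given the past, that draw $t$ is sensitive. The total weight in that draw under the second input is at most $1+(e^{2\eta}-1)q_t\le e^{4\eta q_t}$ times the total weight under the first. So the likelihood ratio of the whole sequence is at most
$$\exp\Big(2\eta H+4\eta\sum_tq_t\Big).$$

Let $H_t$ count the sensitive outcomes among the first $t$ draws. Since $1-q_t/2\le e^{-q_t/2}$, the process $2^{-H_t}\exp(\frac12\sum_{t'\le t}q_{t'})$ is a supermartingale. Hence $\mathbb E\exp(\frac12\sum_tq_t)\le4^R$, and Markov's inequality gives
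$$\Pr\Big[\sum_tq_t>5\ell\Big]\le4^Re^{-5\ell/2}\le\gamma.$$
Outside this event, the likelihood ratio is at most $e^{4\eta R+20\eta\ell}\le e^{24\eta\ell}$. ∎

The pooling phase is *good* if every finished pool is $\rho$-robust and every set $A$ drawn from a pool $C$ has $s_C(A)\le3\rho\,\mu_C(A)$.

**Lemma 4.5.** On every input, the pooling phase is good with probability at least $1-4k\gamma$.

*Proof.* Consider one draw. If $C$ is not $\rho$-robust, some set has weight at least $e^{\eta\rho}=e^{16\ell}$, so *stop* has probability at most $\gamma$. At most $2k^t$ sets have $\mu_C(A)=t$. So the sets with $s_C(A)>3\rho\,\mu_C(A)$ have total weight at most $\sum_{t\ge1}2k^te^{-16\ell t}\le\gamma$, while *stop* has weight 1. A union bound over the draws finishes the proof. ∎

Next, we show that pooling breaks no promise.

**Lemma 4.6.** If all rounds of Algorithm 1 and the pooling phase are good, then every pool is clean. In particular, $O_j^C\subseteq O_j$ for every member $j$ of a finished pool $C$.

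*Proof.* Charge $3\rho\,\mu_C(A)$ for each split. A type is on the smaller side of a split at most $\log_2k$ times, so the total charge is at most $3\rho k\log_2k<3RB$.

We prove the following invariant by induction. If the charge so far is $\sigma$, then every pool $C$ is clean, and every $T\subseteq C$ that is not clean has $s_C(T)\ge3RB-\sigma$. Initially, this is Lemma 4.2.

Suppose $A$ is drawn from $C$, and let $A'=C\setminus A$. We have $s_C(A)\le3\rho\,\mu_C(A)<3RB-\sigma$, so $A$ is clean. Then $A'$ is clean as well. Every agent's anchor thus stays in her pool, and restricted menus are just intersections. Moreover,
$$s_C(A)=|\{j:g_j\in A,\ O_j\cap A'\ne\emptyset\}|.$$

Let $T\subseteq A$ be a set that is not clean. A member of $A$ with $O_j\cap A\subseteq T$ either has $O_j\cap C\subseteq T$ or is counted in the last display. So
$$s_A(T)\ge s_C(T)-s_C(A).$$

Now let $T\subseteq A'$ be a set that is not clean. Then $A\cup T$ is not clean. The members of $C$ with $O_j\cap C\subseteq A\cup T$ include two disjoint groups: those with $O_j\cap C\subseteq A$, who are members of $A$, and the members of $A'$ with $O_j\cap A'\subseteq T$. So
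$$s_{A'}(T)\ge s_C(A\cup T)-s_C(A).$$

In both cases, the new slack is at least $3RB-\sigma-3\rho\,\mu_C(A)$, as required. ∎

### 4.3 The Sampling Phase

**Algorithm 3 (Sampling phase).**

1. If some finished pool is not $\frac\rho2$-robust, output $g$.
2. Otherwise, compute the distributions $\bar Q_j$ of Section 3.2 in each finished pool.
3. Output a random allocation $\pi$ with $\pi_j\sim\bar Q_j$ for all $j$.

The last step is possible by (3) and Lemma 2.3. The mechanism $\mathcal M$ runs Algorithms 1, 2, and 3 in order.

### 4.4 Proof of Main Theorem

*Proof of Theorem 1.3.* The output is always an allocation. Agent $j$ receives a type in $\{g_j\}\cup O_j$, so $\mathcal M$ is IR.

**Privacy.** Fix $i$-neighbors $\mathbf x,\mathbf x'$, an agent $j\ne i$, and a set $S\subseteq[k]$. Also fix the variables $U$. It suffices to prove the privacy inequality for each choice of them.

Let the *transcript* $\mathcal T$ consist of the candidates selected in Algorithm 1 and the outcomes drawn in Algorithm 2. At any time, the state of an agent is determined by her own record and the transcript so far. Given the transcript so far, the two runs therefore differ only in the state of agent $i$. This changes the cost of a price vector by at most 4. It replaces at most one edge of $G_r$, so it changes the cost of a table by at most 1. By Lemmas 2.1 and 4.4 and composition, $\mathcal T$ is $(26\eta\ell,\gamma)$-DP.

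Let $\psi(\mathcal T)$ and $\psi'(\mathcal T)$ be the probabilities that $\pi_j\in S$ given $\mathcal T$, on $\mathbf x$ and $\mathbf x'$ respectively. Suppose all finished pools of $\mathcal T$ are $\rho$-robust for $\mathbf x$. One agent changes a slack by at most 2, so these pools are $\frac\rho2$-robust for $\mathbf x'$. Lemma 3.3 then gives $\psi(\mathcal T)\le e^{4R\eta}\psi'(\mathcal T)+k^2\gamma$. By Lemma 4.5 and the privacy of $\mathcal T$,
$$
\begin{aligned}
\Pr[\mathcal M(\mathbf x)_j\in S]&\le e^{4R\eta}\,\mathbb E_{\mathbf x}[\psi'(\mathcal T)]+k^2\gamma+4k\gamma\\
&\le e^{30\eta\ell}\,\mathbb E_{\mathbf x'}[\psi'(\mathcal T)]+2\gamma+k^2\gamma+4k\gamma\\
&\le e^\varepsilon\Pr[\mathcal M(\mathbf x')_j\in S]+\delta.
\end{aligned}
$$

**Accuracy.** By Lemmas 4.3 and 4.5, all rounds and the pooling phase are good with probability at least $1-8k\gamma\ge1-\beta$. Assume they are. By Lemma 4.6, the output satisfies $\pi_j\in O_j$, so $u_j(\pi_j)\ge\mathrm{lo}_j$ for the final promises.

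Let $\pi'$ be an allocation that every agent weakly prefers to $\pi$. It lies within the domains of every round. Fix a round $r$ with weights $w$, and let $W_r=\{j:w_j(c_j^r)=1\}$. Lemma 4.1 and (G1) give $w(\pi')\le|W_r|+kB$. Each agent in $W_r\setminus X_r$ was promised her target in round $r$, so she has $w_j(\pi'_j)=1$. Therefore
$$|\{j\notin W_r:w_j(\pi'_j)=1\}|\le kB+|X_r|.\tag{5}$$

Consider an agent who is firm at the end and strictly prefers $\pi'$. Then $u_j(\pi'_j)\ge\mathrm{lo}_j+1=\mathrm{hi}_j$. In particular $\mathrm{hi}_j\le k$, so in some round $r$ she had target $\mathrm{hi}_j$ and missed it. She is counted in (5) for that round. Every other agent who strictly prefers $\pi'$ belongs to some $X_r$. By (G2), the Pareto gap is at most
$$\sum_{r=1}^R\big(kB+2|X_r|\big)\le9R\lambda k=O\big(k^2R^2\ell^2/\varepsilon\big).$$

Finally, in round 1 the domains describe exactly the IR allocations, and $w$ counts the agents who strictly improve on their endowments. By Lemma 4.1, no IR allocation improves more than $|W_1|+kB$ agents. The output improves all agents in $W_1\setminus X_1$. The difference is at most $kB+4\lambda k$, which proves the second guarantee. ∎

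## 5 The Lower Bound

The hard market has one long path of common goods, which can be closed into a cycle only through one of many rare goods.

**Definition 5.1.** Let $q,T\ge1$ be integers with $2q\le k$ and $q(q+1)T\le n$. An agent *of kind $a\to b$* holds $a$, ranks $b$ first, and ranks $a$ second. An agent is *content* if she ranks her own type first. The market $\mathbf x_{q,T}$ has strict preferences and contains:

- $qT$ agents of kind $a\to a+1$, for each $a\in[q-1]$;
- $T$ agents of kind $q\to q+b$ and $T$ agents of kind $q+b\to1$, for each $b\in[q]$.

The remaining $n-q(q+1)T$ agents hold type 1 and are content.

**Lemma 5.2.** Let $\mathcal M$ be IR and $(\varepsilon,\delta)$-marginally private, and suppose $\delta(e^{\varepsilon T}-1)\le\varepsilon/8$. With probability at least $3/4$, the allocation $\mathcal M(\mathbf x_{q,T})$ has Pareto gap at least $q(q+1)T/2$. On the same event, the number of agents it improves falls short of the maximum by at least this amount.

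*Proof.* Fix an agent $j$ of kind $q\to q+b$. Make the $T$ holders of type $q+b$ content, one at a time. In the resulting market, individual rationality forces them to keep all copies of that type, so $j$ receives it with probability 0. Agent $j$ is not among the changed agents. Applying Definition 1.2 along the $T$ steps gives
$$\Pr[\mathcal M(\mathbf x_{q,T})_j=q+b]\le\delta\sum_{t=0}^{T-1}e^{\varepsilon t}\le\frac{\delta(e^{\varepsilon T}-1)}{\varepsilon}\le\frac18.$$

Let $N$ be the number of holders of type $q$ who trade. Then $\mathbb E[N]\le qT/8$, so $N\le qT/2$ with probability at least $3/4$.

In an IR allocation, every agent receives her own type or her first choice. For each type, as many agents give it up as acquire it. So exactly $N$ agents trade along each of the $q-1$ steps of the path, and exactly $N$ holders of rare goods trade. The total number of agents who trade is $(q+1)N$.

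On the other hand, there is an allocation that gives every agent her first choice. It hurts nobody, and it strictly improves the other $(q+1)(qT-N)\ge q(q+1)T/2$ agents who are not content. ∎

*Proof of Theorem 1.4.* Let $q_0=\lfloor k/2\rfloor$ and $T_0=\lfloor\frac1\varepsilon\ln(1+\frac\varepsilon{8\delta})\rfloor$, with $T_0=\infty$ if $\delta=0$. Since $\delta\le\frac1{16}$ and $\ln(1+2\varepsilon)\ge\varepsilon$, we have $T_0\ge1$. By concavity of the logarithm, $T_0\ge\frac1{16\varepsilon}\ln(1+\frac\varepsilon\delta)$. Lemma 5.2 applies to every $T\le T_0$.

If $q_0(q_0+1)\le n$, take $q=q_0$ and $T=\min\{T_0,\lfloor n/(q(q+1))\rfloor\}$. Otherwise, take $T=1$ and the largest $q$ with $q(q+1)\le n$. In both cases, $q(q+1)T=\Omega(\min\{n,k^2T_0\})$. A mechanism that meets either guarantee with probability at least $1/2$ must have $\alpha n\ge q(q+1)T/2$, and the theorem follows. ∎

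## References

[1] A. Aamand, J. Y. Chen, M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka, S. Silwal, and Y. Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. In *ICML*, 2025.

[2] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2), 2015.

[3] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 103(2), 2013.

[4] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12, 2011.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[6] W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi. A general framework for graph sparsification. In *STOC*, 2011.

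[7] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9(4), 1961.

[8] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[9] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. In *STOC*, 2014.

[10] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu. Jointly private convex programming. In *SODA*, 2016.

[11] Z. Huang and X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. In *SODA*, 2018.

[12] S. Kannan, J. Morgenstern, R. Rogers, and A. Roth. Private Pareto optimal exchange. In *EC*, 2015. Journal version in *ACM Transactions on Economics and Computation*, 2018.

[13] M. Kearns, M. M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. In *ITCS*, 2014.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

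[15] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021. Full version on arXiv, 2022.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] L. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics*, 1(1), 1974.

## A Inequalities Used in Technical Sections

**Claim A.1 (Chernoff bounds).** Let $V$ be a sum of independent $\{0,1\}$-valued random variables. If $\mathbb E[V]\le M$, then $\Pr[V\ge2M]\le e^{-M/3}$. If $\mathbb E[V]\ge M$, then $\Pr[V\le M/2]\le e^{-M/8}$.

**Claim A.2 (Maximum principle).** Let $L$ be the Laplacian of a connected graph with positive edge weights, and let $a\ne b$. If $L\phi=e_a-e_b$, then $\phi_b\le\phi_c\le\phi_a$ for every vertex $c$.

*Proof.* The vector $\phi$ is not constant. By connectivity, some vertex $c$ at which $\phi$ is maximal has a neighbor with a smaller value. Then $(L\phi)_c>0$, so $c=a$. The argument for the minimum is symmetric. ∎
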